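# Average reward vectors of Markov set-chains: convergence and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary policy of a finite controlled Markov set-chain, we study the set of reward vectors, with one component for each initial state, that a single time-varying sequence of transition matrices can produce.

We show that the Cesàro means of these sets always converge in the Hausdorff metric, and that the normalized discounted sets have the same limit. If every matrix in the interval is primitive, the limit is star-shaped, need not be convex, and is never a product of intervals unless it is a point.

Within the primitive class we construct an example whose error at horizon $T$ is at least of order $1/\log T$. We also show that, for a certain fixed number of states and a certain fixed accuracy, no algorithm approximates the limit from the rational bounds of the interval. The paper ends with a numerical example.

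**Keywords:** Markov set-chains, average reward, Hausdorff convergence, probabilistic automata, undecidability.

## 1 Introduction and notations

In a Markov set-chain (cf. [8]) the transition matrix is taken afresh at each time from a given interval of matrices. The controlled model was introduced by Kurano et al. [9] with discounting. Song, Hosaka and Kurano [13] treated the average criterion, replacing the usual scrambling condition by a condition on each matrix separately.

The set $v_T(f)$ of total reward vectors is handled in [13] as a product of intervals. Each of its projections is an interval, but its components are linked, because one sequence of matrices serves all initial states. The asymptotic results of [13] therefore describe the smallest product of intervals containing $v_T(f)$. This suffices for comparing policies, and it leaves open the following question.

*Which vectors of average rewards can really occur? Does the set $v_T(f)/T$ itself converge, and can its limit be found?*

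Under a scrambling condition the initial state is forgotten and the limit is a segment of the diagonal. The question is thus of interest precisely in the setting of [13]. We prove that the limit always exists (Theorem 3.1). We then prove that, under the assumption of [13], no algorithm approximates it, although its smallest enclosing product of intervals is known exactly (Theorem 4.1 and Corollary 4.1).

The closest earlier results are as follows.

- Hartfiel [8] proved Hausdorff convergence of set-chains under product scrambling. Lower and upper expectations have been analysed under weaker conditions (cf. [1,6]).
- The limit value theorems of Rosenberg, Solan and Vieille [12] and Renault [11] concern one scalar criterion. Applied to linear functionals, [11] gives convergence of the convex hulls of $v_T(f)/T$. Our theorem concerns the sets themselves, whose limit need not be convex.
- The average value of an unobservable decision process cannot be approximated in general [10], but it can under an ergodicity condition on all products [5]. There a whole matrix is chosen from a finite list. Here the rows are chosen independently from intervals, so that one initial state gives an ordinary Markov decision process. We show that two initial states already make approximation impossible.

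The amplification by repetition in the proof of Theorem 4.1 is taken from Blondel and Tsitsiklis [4] and Gimbert and Oualhadj [7]. The new step is to enforce it in an interval of primitive matrices.

We follow the notations of [13]. The state space is $S=\{1,\dots,n\}$, and $e=(1,\dots,1)'$. The set of stochastic matrices $Q$ with $\underline Q\le Q\le\overline Q$ is written $\langle\underline Q,\overline Q\rangle$, and $\mathcal M_n$ is the family of non-empty sets of this form. A stationary policy $f$ determines an interval $\mathcal Q=\mathcal Q(f)\in\mathcal M_n$ and a reward vector $r=r(f)\in\mathbb R^n_+$. The policy is fixed throughout.

We use the maximum norm on $\mathbb R^n$ and the induced matrix norm, in which stochastic matrices have norm one. The corresponding Hausdorff metric is denoted by $\Delta$.

A *word* is a finite sequence $\omega=(Q_1,\dots,Q_T)$ in $\mathcal Q$. Its length is $|\omega|=T$, and we put
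$$M(\omega)=Q_1\cdots Q_T,\qquad \rho(\omega)=\sum_{t=0}^{T-1}Q_1\cdots Q_t\,r,\qquad \bar\rho(\omega)=\rho(\omega)/T,$$
where an empty product is the identity. The sets to be studied are
$$v_T(f)=\{\rho(\omega)\mid |\omega|=T\},\qquad v(f)=\Big\{x\ \Big|\ \lim_{T\to\infty}\operatorname{dist}\big(x,v_T(f)/T\big)=0\Big\}.\tag{1.1}$$
These are the definitions (1.1) and (1.2) of [13], read literally. For $0<\beta<1$ we also put
$$v^\beta(f)=\Big\{\sum_{t=0}^\infty\beta^tQ_1\cdots Q_t\,r\ \Big|\ Q_1,Q_2,\ldots\in\mathcal Q\Big\}.$$

Section 2 contains a lemma on shortening words. Section 3 treats the existence and shape of the limit, and Section 4 its approximation.

## 2 Assumption and preliminary lemmas

The following is the standing assumption of [13], for the policy $f$. We say explicitly when it is used.

**Assumption A** Every $Q\in\mathcal Q$ is primitive, that is, some power of $Q$ has only positive entries.

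**Lemma 2.1** ([2], [13, Lemma 2.2]) *Under Assumption A there are numbers $\underline v\le\overline v$ and vectors $\underline h,\overline h$ such that, componentwise,*
$$r+\min_{Q\in\mathcal Q}Q\underline h=\underline ve+\underline h,\qquad r+\max_{Q\in\mathcal Q}Q\overline h=\overline ve+\overline h.\tag{2.1}$$

Summing (2.1) along a word $\omega$ of length $T$ gives
$$T\underline ve+\underline h-M(\omega)\underline h\ \le\ \rho(\omega)\ \le\ T\overline ve+\overline h-M(\omega)\overline h.\tag{2.2}$$
Rows can be chosen independently, so each extremum in (2.1) is attained by a single matrix. Repeating that matrix gives equality on the corresponding side of (2.2).

We shall use a theorem of Stromquist and Woodall.

**Lemma 2.2** ([14]) *Given $k$ non-atomic probability measures on a compact interval and $\alpha\in[0,1]$, there is a union of at most $k$ subintervals to which each of them gives measure $\alpha$.*

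It allows us to shorten a long word while nearly keeping both its product and its mean reward.

**Lemma 2.3** *Let $\omega_l$ be words with $|\omega_l|\to\infty$, $M(\omega_l)\to M$ and $\bar\rho(\omega_l)\to x$. Then there are words $\tilde\omega_N$ $(N\ge1)$ such that*
$$|\tilde\omega_N|/N\to1,\qquad M(\tilde\omega_N)\to M,\qquad\bar\rho(\tilde\omega_N)\to x.$$

*Proof.* Fix $\eta>0$. The products of all words form a bounded set of matrices, which contains a finite $\eta$-net. Hence there is an integer $\ell$ such that the product of any word is within $\eta$ of the product of a word of length at most $\ell$.

Given $N$, choose $l\ge N$ such that $\omega=\omega_l=(Q_1,\dots,Q_T)$ has length $T\ge N$. Put $\xi(s)=Q_1\cdots Q_{\lfloor s\rfloor}r$ for $0\le s\le T$. Apply Lemma 2.2, with $\alpha=N/T$, to the $n+1$ measures whose densities are proportional to $1,\,1+\xi_1,\dots,1+\xi_n$. We obtain a union $D$ of at most $n+1$ disjoint intervals, of total length $N$, with
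$$\int_D\xi(s)\,ds=N\bar\rho(\omega).$$
Round the endpoints down to integers. This changes $D$ on a set of length at most $2(n+1)$.

For each resulting interval $[a,b)$, keep the matrices $Q_{a+1},\dots,Q_b$. The rest of $\omega$ consists of at most $n+2$ stretches. Replace each stretch by a word of length at most $\ell$ whose product is within $\eta$ of the product of the stretch. Call the result $\tilde\omega$.

The product preceding any kept matrix has changed by at most $(n+2)\eta$, and so has the full product. With $C=2(n+1)+(n+2)\ell$ we therefore have
$$\big||\tilde\omega|-N\big|\le C,\qquad\|M(\tilde\omega)-M(\omega)\|\le(n+2)\eta,$$
$$\|\rho(\tilde\omega)-N\bar\rho(\omega)\|\le\big(C+(n+2)\eta(N+C)\big)\|r\|.$$
It remains to let $\eta\to0$ as $N\to\infty$, so slowly that $C/N\to0$. ∎

## 3 Asymptotic properties of the set $v_T(f)$

The first theorem does not require Assumption A. Its proof applies to any non-empty compact set $\mathcal Q$ of stochastic matrices.

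**Theorem 3.1** *The set $v(f)$ is non-empty and compact, and*
$$\lim_{T\to\infty}\Delta\big(v_T(f)/T,\ v(f)\big)=0,\qquad\lim_{\beta\uparrow1}\Delta\big((1-\beta)v^\beta(f),\ v(f)\big)=0.$$

*Proof.* Consider the two families $v_T(f)/T$ and $(1-\beta)v^\beta(f)$. All their members lie in one compact cube. Call $x$ a *cluster point* if it is a limit of points taken from one of the families along some sequence $T\to\infty$ or $\beta\uparrow1$. By compactness, it suffices to show that the distance from any cluster point to the members of each family tends to zero.

Fix $\delta>0$ and an integer $m\ge1$, and put
$$\lambda_k=\exp(-(k-1)\delta)-\exp(-k\delta),\qquad\varepsilon=\big(\exp\delta-1+\exp(-m\delta)\big)\|r\|.$$
For non-empty words $\omega^1,\dots,\omega^m$ define
$$\Phi=\sum_{k=1}^m\lambda_kM(\omega^1)\cdots M(\omega^{k-1})\,\bar\rho(\omega^k).$$
We have two estimates.

(a) Let $T\to\infty$ and $|\omega^k|/T\to\lambda_k$ for each $k$. Then any word of length $T$ beginning with $\omega^1\cdots\omega^m$ has mean reward within $\varepsilon+o(1)$ of $\Phi$. Indeed, the remaining part has relative length tending to $\exp(-m\delta)$.

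(b) Let $\beta\uparrow1$ and $(1-\beta)|\omega^k|\to\delta$ for each $k$. Then any infinite sequence beginning with $\omega^1\cdots\omega^m$ has normalized discounted reward within $\varepsilon+o(1)$ of $\Phi$. Indeed, the total weight of the $k$th block tends to $\lambda_k$, the weights inside a block differ by a factor of at most $\exp\delta+o(1)$, and the weight of the tail tends to $\exp(-m\delta)$.

Let $x$ be a cluster point. From each sequence of matrices used to approach $x$, cut off $m$ blocks as in (a) or (b). Pass to a subsequence along which all $M(\omega^k)$ and $\bar\rho(\omega^k)$ converge. Then $\Phi$ tends to a vector $\Phi^*$ with $\|x-\Phi^*\|\le\varepsilon$.

By Lemma 2.3, the same limits of $M(\omega^k)$ and $\bar\rho(\omega^k)$ are obtained with blocks of the lengths required in (a), as $T\to\infty$ through all integers. They are also obtained with blocks of the lengths required in (b), as $\beta\uparrow1$. Hence, for either family, the upper limit of the distance from $x$ is at most $2\varepsilon$. Taking $\delta$ small and then $m$ large makes $\varepsilon$ arbitrarily small. ∎

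We next compare $v(f)$ with the cube $[\underline ve,\overline ve]$ of [13, Corollary 3.1]. Recall that a stochastic matrix is *scrambling* if any two of its rows have positive entries in a common column.

**Theorem 3.2** *Under Assumption A the following hold.*

(i) *$\mathcal Qv(f)=v(f)$, and the least and greatest elements of $v(f)$ are $\underline ve$ and $\overline ve$.*

(ii) *If $x\in v(f)$ and $\underline v\le c\le\overline v$, then the segment from $x$ to $ce$ lies in $v(f)$.*

(iii) *If for some $N$ all products of $N$ matrices from $\mathcal Q$ are scrambling, then $v(f)=\{ce\mid\underline v\le c\le\overline v\}$.*

(iv) *If $\underline v<\overline v$, then $v(f)\ne[\underline ve,\overline ve]$.*

*Proof.* (i) Divide the identity $v_{T+1}(f)=r+\mathcal Qv_T(f)$ by $T$ and apply Theorem 3.1. The second assertion follows from (2.2) and its cases of equality.

(ii) Concatenate three long words whose mean rewards approach $x$, $\underline ve$ and $\overline ve$, in this order and with prescribed relative lengths. Stochastic matrices fix $e$, so every convex combination of these three vectors is obtained in the limit.

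(iii) Let $x$ maximize the span $\max_ix_i-\min_ix_i$ on $v(f)$. By (i), $x=My$ with $y\in v(f)$ and $M$ scrambling. A scrambling matrix strictly reduces any positive span, so the maximum is zero. Now use (i) and (ii).

(iv) Here $n\ge2$. For each state $k$ there is a state $\varphi(k)$ such that $Q_{\varphi(k),k}>0$ for all $Q\in\mathcal Q$. Otherwise we could assemble, row by row, a member of $\mathcal Q$ with a zero column.

Suppose that $v(f)$ is the cube. After an affine change of scale, (i) says that the $i$th unit vector equals $Q^{(i)}y^{(i)}$ for some $Q^{(i)}\in\mathcal Q$ and $y^{(i)}\in[0,1]^n$. Put $B_i=\{k\mid y^{(i)}_k=1\}$. Row $i$ of $Q^{(i)}$ is concentrated on $B_i$, and all its other rows vanish on $B_i$. Hence $\varphi(k)=i$ for $k\in B_i$.

The $n$ sets $B_i$ are thus non-empty and disjoint, so they are singletons. Taking row $i$ from $Q^{(i)}$ for each $i$ gives a permutation matrix in $\mathcal Q$. This contradicts Assumption A. ∎

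By (i), the comparison of stationary policies through $\underline v$ and $\overline v$ in [13] is unaffected.

## 4 Approximation of $v(f)$

In this section we construct models with a single action, so that only $\mathcal Q$ and $r$ need to be specified.

A *trial* consists of a finite set $U$, an element $u_0\in U$, a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and rational probability distributions $m(\cdot\,|u,a)$ on
$$U\cup\{\mathrm{draw},\mathrm{win},\mathrm{loss}\}\qquad(u\in U,\ a\in\Sigma)$$
such that $m(\mathrm{draw}|u,a)\ge1/2$. The trial starts at $u_0$ and reads a finite string $\alpha$ of letters, moving according to $m$. It stops when one of the three outcomes occurs or the string is exhausted.

Let $W(\alpha)$ and $L(\alpha)$ be the probabilities of a win and of a loss. We call the trial *favourable* if for every $\varepsilon>0$ there is a string $\alpha$ which surely produces an outcome and satisfies $L(\alpha)<\varepsilon W(\alpha)$.

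To each trial we attach an interval $\mathcal P$, whose states and rows are listed below. The subscripts $j,k$ run over the integers modulo 8, and $u\in U$, $a\in\Sigma$. A row is *fixed* if its two bounds coincide. It is *free on* $D$ if it may be any distribution on $D$.

| State | Row |
|---|---|
| $z_j$ (a *home*) | fixed: $1/2$ on $z_j$, and $\delta$ on each state of $N_j$ |
| $g_{jk}=g_{kj}$, $j-k$ odd | free on $\{z_j,z_k\}$ |
| $d_j$ | free on $\{z_j,\ w_j^+,\ w_j^-,\ c_j(u_0)\}$ |
| $w_j^+,\ w_j^-$ | free on $\{z_j,z_{j+4}\}$ |
| $s_j$ | free on $\{b_j(a): a\in\Sigma\}$ |
| $b_j(a)$ | fixed: uniform on $\{y_j(u,a'): u\in U,\ a'\ne a\}$ |
| $c_j(u)$ | free on $\{y_j(u,a): a\in\Sigma\}$ |
| $y_j(u,a)$ (a *gate*) | free on $\{p_j(u,a),\ z_{j+1},\ z_{j+4}\}$ |
| $p_j(u,a)$ | lower bounds $0$, upper bounds given below |

The upper bounds in the row of $p_j(u,a)$ are:

- $m(u'|u,a)$ at $c_j(u')$, for $u'\in U$;
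- $m(\mathrm{draw}|u,a)$ at $z_j$, $m(\mathrm{win}|u,a)$ at $z_{j+2}$, and $m(\mathrm{loss}|u,a)$ at $z_{j+4}$;
- $1$ at $z_{j+1}$, and $0$ elsewhere.

The set $N_j$ consists of the four states $g_{jk}$, the states $d_j,\,w^+_{j+4},\,w^-_{j+4},\,s_{j+4}$, and all states $b_{j-1}(a),\,c_{j-1}(u),\,p_{j-1}(u,a)$. We put $\delta=1/(2|N_j|)$, so that $\delta\le1/(|U||\Sigma|)$. The number of states is
$$n=8\,(7+|\Sigma|+|U|+2|U||\Sigma|).$$
The reward is $2$ at each $w_j^+$, $0$ at each $w_j^-$, and $1$ elsewhere.

The idea is as follows. Two chains started at $z_0$ and $z_4$ can earn the two extreme averages only if their distributions stay almost disjoint. Each of them is forced through the states $w^\pm$ that the other needs, so one of them must move to another even home. It can do so only by winning trials, during which the other chain occupies the gates of all letters but one. The odd homes serve to obtain Assumption A.

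Every path reaches a home or a state $p_j(u,a)$ within three steps, and from the latter it enters a home with probability at least $1/2$. Since a chain stays at a home with probability $1/2$, under any sequence in $\mathcal P$ we have
$$\Pr(X_{t+4}\text{ is a home}\mid X_t=i)\ge1/16\quad\text{for every state } i.\tag{4.1}$$
In particular, a chain started at a home is at a home at any given time with probability at least $1/16$.

Let $J$ be the permutation matrix of the map which raises all subscripts by one. Our model is the interval $\mathcal Q=\mathcal PJ\in\mathcal M_n$ with the reward $r$ above.

**Lemma 4.1** *The interval $\mathcal Q$ satisfies Assumption A, and $\mathcal Q$ and $\mathcal P$ give the same sets $v_T(f)$. There is a rational $\gamma\in(0,1/16)$, depending only on $|U|$ and $|\Sigma|$, such that $\underline v=1-\gamma$, $\overline v=1+\gamma$ and*
$$\|x-Te\|\le\gamma T+2\qquad(x\in v_T(f)).\tag{4.2}$$

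*Proof.* We have $J\mathcal PJ^{-1}=\mathcal P$ and $Jr=r$. If $Q_t=P_tJ$ and $P'_t=J^{t-1}P_tJ^{1-t}$, then
$$Q_1\cdots Q_t=P'_1\cdots P'_tJ^t.$$
Hence the sets $v_T(f)$ agree.

Let $Q\in\mathcal Q$. It has positive entries from $z_j$ to $z_{j+1}$ and to all of $N_{j+1}$, and from $b_j(a)$ to $y_{j+1}(u,a')$ for $a'\ne a$. So every state is accessible from every home. By (4.1) and the identity above, a home is accessible from every state. Finally, $g_{12}$ is reached from $z_0$ both in one step and, through $z_1$, in two steps. Thus $Q$ is irreducible and aperiodic.

Let $\ell(i)$ be $0$ at the homes, $2$ at the states $b_j(a)$ and $c_j(u)$, $3$ at the states $s_j$, and $1$ elsewhere. Put
$$\gamma=\Big(2|N_j|+1+\sum_{i\in N_j}\ell(i)\Big)^{-1}<1/16,$$
$$h(w_j^\pm)=\pm1-\gamma,\qquad h(d_j)=1-2\gamma,\qquad h(i)=-\gamma\ell(i)\ \text{ otherwise}.$$
Then
$$r+\max_{P\in\mathcal P}Ph=(1+\gamma)e+h.\tag{4.3}$$
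At a home this is the definition of $\gamma$. At $d_j$ the maximum is attained by moving to $w_j^+$. At every other state $i$ it is attained by moving to states where $\ell$ equals $\ell(i)-1$.

As $Jh=h$, equation (4.3) also holds for $\mathcal Q$. Exchanging $w_j^+$ and $w_j^-$ for all $j$ preserves both intervals and turns $r$ into $2e-r$, which gives the equation for the minimum. The span of $h$ is $2$, so (2.2) yields (4.2). ∎

In the next two lemmas we work with $\mathcal P$.

**Lemma 4.2** *If the trial is favourable, then*
$$\{(x(z_0),x(z_4))\mid x\in v(f)\}=[1-\gamma,1+\gamma]^2.$$

*Proof.* Choose $P^0\in\mathcal P$ with the following moves, the other rows being arbitrary:

- each $g_{jk}$ moves to its even home;
- for even $j$, the state $d_j$ moves to $z_j$, and the states $w_j^\pm,\,y_j(u,a)$ move to $z_{j+4}$;
- for odd $j$, the states $y_j(u,a),\,p_j(u,a)$ move to $z_{j+1}$.

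For even $j$, let $C_j$ consist of $z_j$, the set $N_j$, and all states $b_{j+4}(a),\,y_{j+4}(u,a),\,y_{j-1}(u,a)$. These four sets are disjoint and closed under $P^0$.

Take a string $\alpha=a_1\cdots a_k$ which surely produces an outcome and has $L(\alpha)<\varepsilon W(\alpha)$. A *round* consists of five steps of $P^0$, ending at some time $t$, followed by $3k+1$ steps in which $P^0$ is altered as follows. At time $t$, the state $d_0$ moves to $c_0(u_0)$. For $l=1,\dots,k$ and all $u$:

- at time $t+3l-3$, the state $s_0$ moves to $b_0(a_l)$;
- at time $t+3l-2$, the state $c_0(u)$ moves to $y_0(u,a_l)$;
- at time $t+3l-1$, the gate $y_0(u,a_l)$ moves to $p_0(u,a_l)$;
- at time $t+3l$, the state $p_0(u,a_l)$ moves according to $m$, with no mass on $z_1$.

By the choice at $s_0$, a chain which has visited $z_4$ never meets an altered gate, so it stays in $C_4$. A chain in $C_2$ stays there.

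A chain which begins the round in $C_0$ is at $d_0$ at time $t$ with some probability $q\ge\delta/16$, by (4.1). It ends the round in $C_2$ with probability $qW(\alpha)$, in $C_4$ with probability $qL(\alpha)$, and otherwise in $C_0$. Hence, after finitely many rounds, the chain from $z_0$ is in $C_2$ with probability greater than $1-\varepsilon$. The chain from $z_4$ is in $C_4$.

From then on, alter $P^0$ only as follows: for $j=2,4$, let $d_j$ move to $w_j^+$ or $w_j^-$, and let both of these move to $z_j$. The two sets $C_j\cup\{w_j^+,w_j^-\}$ are disjoint and closed. On either set, the choice $w_j^+$ attains the maximum in (4.3) and earns $1+\gamma$ per step, up to a bounded total error. The choice $w_j^-$ earns $1-\gamma$.

By switching once from one choice to the other, separately for $j=2$ and $j=4$, we approach any point of the square up to $O(\varepsilon)$ as the horizon grows. Theorem 3.1 and (4.2) complete the proof. ∎

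Put $\eta=\delta^3/8$ and $\kappa=\gamma^2\eta/8$. These numbers depend only on $|U|$ and $|\Sigma|$.

**Lemma 4.3** *Suppose that $K\ge1$, $\theta\ge0$, and $W(\alpha)\le KL(\alpha)+\theta$ for every string $\alpha$. If $T\ge3$ and $T\theta\le\gamma/4$, then*
$$|x(z_0)-x(z_4)|\le2T\,(2\gamma-\kappa/K)+8\qquad(x\in v_{2T}(f)).\tag{4.4}$$

*Proof.* Let $x$ be produced by $P_1,\dots,P_{2T}\in\mathcal P$. Write $\Pr_0$ and $\Pr_4$ for the laws of the chain $(X_t)$ started at $z_0$ and $z_4$. Let $1-\varepsilon$ be the total variation distance between the two laws of $X_T$.

By (4.2), the expected rewards of the two chains differ by at most $2\gamma T+4$ over the first $T$ steps. Over the last $T$ steps they differ by at most $(1-\varepsilon)(2\gamma T+4)$. This proves (4.4) if $\varepsilon>\gamma\eta/(8K)$. We may therefore assume that
$$\varepsilon\le\gamma\eta/(8K).\tag{4.5}$$

*Step 1: safe states.* Choose a set $B$ with $\Pr_0(X_T\notin B)+\Pr_4(X_T\in B)=\varepsilon$. For $0\le t\le T$ put
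$$\psi^4_t=P_{t+1}\cdots P_T\mathbf 1_B,\qquad\psi^0_t=e-\psi^4_t.$$
For $j=0,4$, call a state $i$ *$j$-safe at time $t$* if $\psi^j_t(i)\le\eta$. Under $\Pr_j$, the process $\psi^j_t(X_t)$ is a non-negative martingale with initial value at most $\varepsilon$. By the maximal inequality,
$$\Pr\nolimits_j(X_t\text{ is not $j$-safe at some time }t\le T)\le\varepsilon/\eta.\tag{4.6}$$
We shall also use the inequality
$$\psi^j_t(i)\ge P_{t+1}(i,i')\,\psi^j_{t+1}(i').\tag{4.7}$$

We prove by induction that $z_j$ is $j$-safe at all times $t\le T-2$, for both $j=0$ and $j=4$. This holds at time $0$ by (4.5). Let $1\le\tau\le T-2$, and assume that it holds at all times before $\tau$. Adding 4 to all subscripts is a symmetry of $\mathcal P$, so it suffices to treat $j=0$. Below, "safe" means "0-safe".

*Step 2: states which the chain from $z_0$ must avoid.* The induction hypothesis and (4.7) give $\psi^4_t(z_4)\le4\eta$ for $t\le\tau+1$. We deduce that the following states are unsafe.

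(a) The home $z_4$ at times $t\le\tau+1$, and the states $w_0^\pm$ at times $1\le t\le\tau$. Since $w_0^\pm\in N_4$, in both cases $\psi^4_t\le4\eta/\delta\le1/2$.

(b) Every odd home $z_k$ at times $t\le\tau+1$. Indeed, $\psi^4_{t+1}(g_{4k})\le4\eta/\delta\le1/2$. As $g_{4k}\in N_k$, this gives $\psi^0_t(z_k)\ge\delta/2$.

(c) Every $p_4(u,a)$ at times $t\le\tau$. Its row has mass at least $1/2$ on $\{z_4,z_5\}$, so $\psi^0_t\ge\delta/4$ there by the bounds in (a) and (b).

(d) At each time $3\le t\le\tau$, all gates $y_0(u,a)$ with $a\ne a_t$, for some letter $a_t$. To see this, choose $a_t$ with $P_{t-1}(s_0,b_0(a_t))\ge1/|\Sigma|$. From $z_4$ at time $t-3$, each of these gates is reached at time $t$ with probability at least $\delta^3$. Hence $\psi^4_t\le4\eta/\delta^3=1/2$ there.

Now follow a path which leaves $z_0$ and remains safe up to time $\tau$.

- From $g_{0k}$ or $w_4^\pm$ it must return to $z_0$.
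- From $s_4$ it passes to a gate $y_4(u,a)$. By (b) and (c), it must then return to $z_0$.
- From $b_7(a),\,c_7(u),\,y_7(u,a),\,p_7(u,a)$ the only exits are $z_0,z_1,z_3,z_7$. By (b), only $z_0$ is available.
- From $d_0$ it must go to $z_0$ or to $c_0(u_0)$.

In the last case it follows a run of the trial, three steps for each letter, with the letters prescribed by (d). It can leave this run only at $z_0$ or $z_2$. Consequently, the first home other than $z_0$ on a safe path can only be $z_2$, reached by a win.

*Step 3: safe wins are rare.* For $s\le\tau$, let $E_s$ be the event that the path is safe up to time $s$, has so far visited no home other than $z_0$, and has $X_{s-1}=d_0$ and $X_s=c_0(u_0)$. Put
$$k=\lfloor(\tau-s)/3\rfloor,\qquad\alpha_s=a_{s+1}a_{s+4}\cdots a_{s+3k-2}.$$
Only $s\ge2$ can occur, so these letters are defined. They do not depend on the path.

On $E_s$, call the part of the path from time $s$ to the next home, stopped at time $s+3k$ at the latest, the *excursion*. By Step 2, distinct safe excursions correspond to distinct runs of the trial on $\alpha_s$ without a loss. By the upper bounds in the rows of $p_0(u,a)$, the conditional probability of each safe excursion is at most the probability of its run. Therefore
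$$\Pr\nolimits_0(E_s,\text{ the excursion is safe and ends at }z_2)\le\Pr\nolimits_0(E_s)\,W(\alpha_s),$$
$$\Pr\nolimits_0(E_s,\text{ the excursion is unsafe})\ge\Pr\nolimits_0(E_s)\,L(\alpha_s).$$

The events in the second line are disjoint for different $s$. Indeed, if $E_s$ and $E_{s'}$ both occur with $s<s'$, then $X_{s'-2}=z_0$ and $s<s'-2$. So the earlier excursion has ended before $s'$, and it was safe.

By (4.6), it follows that $\sum_s\Pr_0(E_s)L(\alpha_s)\le\varepsilon/\eta$. The probability of remaining safe and reaching $z_2$ by time $\tau$ is thus at most $K\varepsilon/\eta+T\theta$.

Let $G_\tau$ be the event that up to time $\tau$ the path is safe and visits no home other than $z_0$. Using (4.5) and (4.6), we obtain
$$1-\Pr\nolimits_0(G_\tau)\le(K+1)\varepsilon/\eta+T\theta\le\gamma/2<1/16.\tag{4.8}$$
Since $X_\tau$ is a home with probability at least $1/16$, some path in $G_\tau$ has $X_\tau=z_0$. So $z_0$ is safe at time $\tau$, and the induction is complete.

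*Step 4: the rewards.* The states $w_j^\pm$ are entered only from homes and from the states $d_j$. A home sends equal masses to $w^+$ and $w^-$, and these contributions to the expectation of $r(X_t)-1$ cancel. On $G_{T-2}$ no entry from a state $d_j$ occurs up to time $T-2$.

By (4.8), the expected reward from $z_0$ over the first $T$ steps therefore differs from $T$ by at most $\gamma T/2+1$. The same holds from $z_4$. Hence
$$|x(z_0)-x(z_4)|\le(\gamma T+2)+(2\gamma T+4).$$
Since $2\kappa\le\gamma$, this implies (4.4). ∎

A *probabilistic automaton* consists of stochastic matrices $M_a$ $(a\in\Sigma_0)$ on a finite set $U_0$, an initial distribution $\pi$, and a vector $\chi\in[0,1]^{U_0}$, all rational. It accepts a string $\sigma=a_1\cdots a_k$ with probability $p(\sigma)=\pi M_{a_1}\cdots M_{a_k}\chi$.

**Lemma 4.4** ([3]) *For certain fixed sizes of $U_0$ and $\Sigma_0$, the following problem is undecidable: given such an automaton and a rational $\lambda\in(0,1)$, is there a string $\sigma$ with $p(\sigma)>\lambda$?*

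We can now prove the main theorem. The states $z_0$ and $z_4$ are numbered 1 and 2.

**Theorem 4.1** *There are an integer $n$, a vector $r\in\{0,1,2\}^n$, rational numbers $\gamma,\kappa>0$, and a computable sequence of intervals in $\mathcal M_n$ with rational bounds, having the following properties. Each interval satisfies Assumption A, has $\underline v=1-\gamma$ and $\overline v=1+\gamma$, and satisfies exactly one of*

(I) $\{(x_1,x_2)\mid x\in v(f)\}=[\underline v,\overline v]^2$;

(II) $|x_1-x_2|\le\overline v-\underline v-\kappa$ *for all* $x\in v(f)$.

*No algorithm decides, for every member of the sequence, which of the two holds.*

*Proof.* Enumerate the instances in Lemma 4.4. For each, define a trial with $U=U_0\cup\{u_0,u_*\}$ and $\Sigma=\Sigma_0\cup\{\sharp,\dagger\}$. At every step it ends in a draw with probability $1/2$. Otherwise it moves by the following rules.

- From $u_0$, on any letter, it goes to $u_*$ with probability $1/2$ and to $u\in U_0$ with probability $\pi(u)/2$.
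- On $a\in\Sigma_0$, it moves within $U_0$ according to $M_a$, and $u_*$ stays fixed.
- On $\sharp$, from $u\in U_0$ it restarts according to $\pi$ with probability $\chi(u)$, and from $u_*$ it remains at $u_*$ with probability $\lambda$. In the remaining cases it ends in a draw.
- On $\dagger$, it wins from $U_0$ and loses from $u_*$.

If $\alpha$ contains no $\dagger$ after its first letter, then $W(\alpha)=L(\alpha)=0$. Otherwise write
$$\alpha=a\,\sigma_1\sharp\cdots\sigma_k\sharp\,\sigma\dagger\cdots,$$
where $a\in\Sigma$, $k\ge0$, and $\sigma_1,\dots,\sigma_k,\sigma$ are strings over $\Sigma_0$. If the displayed $\dagger$ is the $l$th letter, then
$$W(\alpha)=2^{-l-1}\prod_{i=1}^kp(\sigma_i),\qquad L(\alpha)=2^{-l-1}\lambda^k.$$

If some string is accepted with probability greater than $\lambda$, repeating it shows that the trial is favourable. Then (I) holds by Lemma 4.2.

Otherwise $W(\alpha)\le L(\alpha)$ for all $\alpha$. Then (II) holds by Lemma 4.3 with $K=1$, $\theta=0$ and $T\to\infty$.

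The sizes of $U$ and $\Sigma$ are fixed, and hence so are $n,r,\gamma,\kappa$. Lemmas 4.1 and 4.4 give the remaining assertions. ∎

**Corollary 4.1** *There are $n$, $r$ and $\varepsilon>0$ such that no algorithm performs either of the following tasks for all intervals in $\mathcal M_n$ which have rational bounds and satisfy Assumption A:*

(i) *finding a finite set $D$ of rational vectors with $\Delta(D,v(f))\le2\varepsilon$;*

(ii) *finding a horizon $T$ with $\Delta(v_T(f)/T,v(f))\le\varepsilon$.*

*Proof.* Take $\varepsilon=\kappa/10$. A set $D$ as in (i) determines $\max_{x\in v(f)}(x_1-x_2)$ within $2\kappa/5$, and so distinguishes (I) from (II).

For a given $T$, a sufficiently fine rational net of the polytope $\mathcal Q$ yields a finite set within $\varepsilon$ of $v_T(f)/T$. Hence an algorithm for (ii) would give one for (i). ∎

By (2.2), the least and greatest elements of $v_T(f)$ stay within a bounded distance of those of $Tv(f)$. The next theorem shows that the sets themselves can be much farther apart.

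**Theorem 4.2** *There is a model with $152$ states, rational data and Assumption A such that, for some $c>0$ and all large $T$,*
$$\Delta\big(v_T(f),\,Tv(f)\big)\ge\frac{c\,T}{\log T}.$$

*Proof.* Take $U=\{u_0,u_1\}$, $\Sigma=\{\sharp,\dagger\}$ and
$$m(u_0|u_0,\sharp)=m(u_1|u_0,\sharp)=m(u_1|u_1,\sharp)=\tfrac14,$$
$$m(\mathrm{loss}|u_0,\dagger)=m(\mathrm{win}|u_1,\dagger)=\tfrac12,$$
with all remaining probability on a draw. Then $n=152$.

A string beginning with $\sharp^k\dagger$ has $L=4^{-k}/2$ and $W=k4^{-k}/2$, and a string without $\dagger$ has $W=L=0$. The trial is favourable, so by Lemma 4.2 the set $v(f)$ contains a vector with $x_1-x_2=2\gamma$.

Moreover, $W\le KL+2^{-K}$ for all strings and all integers $K\ge1$. Lemma 4.3 with $K=\lceil\log_2(4T/\gamma)\rceil$ gives
$$\Delta\big(v_{2T}(f),\,2Tv(f)\big)\ge\kappa T/K-4.$$
Passing from the horizon $2T$ to $2T+1$ moves each of the two sets by at most $2$, so odd horizons are covered as well. ∎

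Corollary 4.1 concerns algorithms which take the interval as input. We do not know whether one fixed rational interval can have a non-computable limit.

We close with a numerical example in which Assumption A holds and $v(f)$ is not convex. Let $r=(0,48,0,0,0,0)'$, and let $\mathcal Q$ be the interval of matrices
$$Q(p,q)=\begin{pmatrix}0&p&0&0&1-p&0\\0&0&\frac12&0&\frac12&0\\0&0&0&1&0&0\\1&0&0&0&0&0\\0&0&0&0&0&1\\q&0&0&1-q&0&0\end{pmatrix},\qquad\tfrac14\le p\le\tfrac34,\quad0\le q\le1.$$
Each is irreducible and has paths of lengths one and two from state 1 to state 5. So each is primitive.

Repeat the word $Q(p,0),\,Q(\frac12,1),\,Q(p',0),\,Q(\frac12,1)$ indefinitely.

- The chain from state 1 runs cyclically through the sets $\{1\},\{2,5\},\{3,5,6\},\{4,6\}$, and its average reward is $12p$.
- The chains from states 3, 5 and 6 run through the same sets two steps ahead, with average reward $12p'$.
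- The chains from states 2 and 4 join the first of these cycles with probability $2/3$, and the second with probability $1/3$.

Taking $(p,p')=(\frac34,\frac14)$ and $(\frac14,\frac34)$, we find that $v(f)$ contains
$$y=(9,7,3,7,3,3)',\qquad\tilde y=(3,5,9,5,9,9)'.$$
By Theorem 3.2(i), it also contains
$$Q(\tfrac12,1)\,y=(5,3,7,9,3,9)',\qquad Q(\tfrac12,0)\,\tilde y=(7,9,5,3,9,5)'.$$
The midpoint of these two vectors is $(6,6,6,6,6,7)'$. In every vector of $\mathcal Qv(f)=v(f)$, however, the sixth component lies between the third and the fourth. Hence the midpoint does not belong to $v(f)$.
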